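\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[boxruled]{algorithm2e}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\gap}{\textup{GAP-BS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tot}[1]{\left\langle #1\right\rangle}

\begin{document}

\begin{frontmatter}

\title{Generalized Assignment without Money: A Polynomial-Time
Truthful-in-Expectation $1.85$-Approximation for Bins that May Hide Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the generalized assignment problem with strategic bins, as
introduced by Fadaei and Bichler. Values, sizes and capacities are public,
each bin may conceal some of the items it is compatible with, and there are
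neither payments nor priors. Fadaei and Bichler gave a mechanism whose
approximation ratio is logarithmic in the spread of the value densities, and
asked whether a constant is possible. We give a randomized
$1.85$-approximation for arbitrary values, sizes and capacities, under which
no bin can raise its expected value by concealing compatibilities. The ratio
is smaller than $2$, which is the lower bound for deterministic truthful
mechanisms. The mechanism runs in worst-case polynomial time, although the
degree of the polynomial is large.
\end{abstract}

\end{frontmatter}

\section{Introduction}

When payments are not available, truthfulness is a severe requirement. On an
unrestricted domain of preferences, a deterministic truthful rule with at
least three possible outcomes is a dictatorship
\cite{Gibbard,Satterthwaite}. Positive results therefore need a domain with
some structure, and often a concession in welfare as well. Procaccia and
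Tennenholtz \cite{PT} proposed to measure this concession by an approximation
ratio. A mechanism is an $\alpha$-approximation if, on every instance, its
expected total value is at least $1/\alpha$ times the optimum.

For assignment problems, Dughmi and Ghosh \cite{DG} identified a useful
domain: all numbers are public, and only the edges of the compatibility graph
are private. Fadaei and Bichler \cite{FB} studied the generalized assignment
problem (GAP) on this domain, with the bins as the agents. They obtained a
truthful $O(\ln(U/L))$-approximation, where $U$ and $L$ are the largest and
the smallest value per unit of size, and left the existence of a constant
ratio open. We obtain the ratio $1.85$ in their model, in polynomial time.

\subsection{Model}

The problem is called \gap\ in \cite{FB}. It has a set $I$ of $n$ bins and a
set $J$ of $m$ items. Item $j$ has value $v_{ij}$ and size $w_{ij}$ in bin
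$i$, whose capacity is $C_i$. These numbers are nonnegative rationals, and
they form a public tuple $T$. A set $S$ of items \emph{fits} into bin $i$ if
$\sum_{j\in S}w_{ij}\le C_i$.

The compatible pairs form an edge set $E\subseteq I\times J$. Only bin $i$
knows the set $E_i$ of its own edges, and we write $E_{-i}=E\setminus E_i$.
The value of a bin for a set that fits is the sum of its values for the
compatible items in the set. We denote by $\OPT$ the largest total value that
can be reached by giving the bins disjoint sets that fit.

A mechanism maps $T$ and the reported edges to a random assignment along
reported edges. We require two properties.
\begin{enumerate}[label=\textit{\roman*}.]
\item (feasibility) In every outcome, the assigned sets are disjoint and each
of them fits into its bin.
\item (truthfulness) For all $T$, $E$, $i$ and $E_i'\subseteq E_i$, the
expected value of bin $i$ under the reports $E$ is at least its expected
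value under the reports $E_i'\cup E_{-i}$.
\end{enumerate}

\subsection{Discussion About the Assumptions}

Property \textit{ii} is the definition of truthfulness in \cite{FB}. It
covers hidden edges, so it is appropriate when a claimed compatibility can be
checked but an unclaimed one cannot be discovered. A footnote in \cite{FB}
also asserts robustness against reports of nonexistent edges. We make no such
claim for our mechanism.

Some loss in value is unavoidable, and a ratio below $2$ needs randomization.

\begin{theorem}[\cite{FB}, adapted from \cite{DG}]\label{thm:lower}
Every deterministic truthful mechanism for \gap\ has ratio at least $2$, and
every randomized one has ratio at least $1.09$.
\end{theorem}

Polynomial running time is a separate obstacle. Even without incentives, the
published ratios for GAP that we know of are $e/(e-1)+\varepsilon\approx1.582$
\cite{FGMS} and a very slightly smaller constant \cite{FV}. The method of
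\cite{FB} rounds the natural linear program at a cost of a factor $2$, and so
it cannot go below $2$. It gives the ratio $4$ in two special cases: the
multiple knapsack problem, and instances in which the value density of an
item does not depend on the bin.

Other work places the agents on the side of the items. For one item per
agent, there is a logarithmic ratio by Dughmi and Ghosh \cite{DG} and a
constant ratio by Chen, Gravin and Lu \cite{CGL}. Recently Cembrano, Klimm,
Knaack and Merino \cite{CKKM} obtained $O(\log m)$ for agents who control
several items. They also gave a $6.018$-approximation for $2$-exchange
systems, a class that includes $b$-matchings. In their model, too, agents
manipulate only by withholding.

\subsection{Results and Technique}

For every fixed $\varepsilon>0$ we give a mechanism for \gap\ that satisfies
\textit{i} and \textit{ii} exactly and has expected total value at least
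$(0.541-\varepsilon)\OPT$ (Theorem~\ref{thm:main}). Its worst-case running
time is $m^{O(1/\varepsilon)}$ times a polynomial in the input length. A
small $\varepsilon$ gives the ratio $1.85$. This answers the question of
\cite{FB}, and it also improves the ratio $4$ for the two special cases.

The mechanism multiplies the values of each bin by an independent weight that
is uniform in $[0,1]$. It then maximizes the weighted value over a tractable
family of lotteries. Averaged over its own weight, a bin receives exactly the
amount that it would add to this maximum if its weight were $1$. Hiding edges
cannot increase that amount.

Two losses arise. The tractable family may lose a factor $1-1/e$, and the
weights have mean $1/2$. Multiplying the two gives a ratio of about $3.16$.
The core of the paper is a proof that they do not multiply. We express the
expected total value as the weighted optimum plus the marginal contributions
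of all bins. We then show that each marginal contribution contains a relative
entropy, which measures how much the bin changes the competition for the
items. If a bin tends to meet stronger competition when its weight is high,
then this entropy is large and recovers part of the loss.

Several ingredients come from earlier work. The concave objective and its
rounding are those of Fadaei and Bichler's mechanism \emph{with} payments
\cite{FBmoney}, which builds on the convex rounding of Dughmi, Roughgarden
and Yan \cite{DRY}. Lemma~\ref{lem:truth} rests on the envelope theorem
\cite{MS}. Random shrinking of bids was used by Babaioff, Kleinberg and
Slivkins \cite{BKS} to generate the corresponding payments. Bounding the
optimum by the objective plus marginal contributions is familiar from utility
games \cite{Vetta}. The restricted sets in Lemma~\ref{lem:family} follow an
idea of Dobzinski and Nisan \cite{DN}. Mixing with a strictly truthful
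lottery to absorb small errors appears in Nissim, Smorodinsky and Tennenholtz
\cite{NST}.

\section{Generalized Assignment Problem}

Call a pair $(i,j)$ \emph{usable} if $v_{ij}>0$ and $w_{ij}\le C_i$. Our
mechanisms ignore all other edges. This does not change $\OPT$, and hiding an
ignored edge has no effect. We therefore assume that all edges of $E$ are
usable and that some usable pair exists. Let $V$ be the sum and $v_{\min}$
the minimum of $v_{ij}$ over all usable pairs in $I\times J$. Both numbers
are public.

We first replace each knapsack by a public family of sets over which exact
optimization is easy. The proof is in the Appendix.

\begin{lemma}\label{lem:family}
For every integer $k\ge1$ and every bin $i$ there is a family
$\cF_i\subseteq2^J$, determined by $T$ and $k$, with the following
properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every member fits into bin $i$. The family is closed under taking
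subsets, and it contains the empty set and all singletons that fit.
\item Every set $O$ that fits has a subset $O'\in\cF_i$ with
$\sum_{j\in O'}v_{ij}\ge\frac{k}{k+1}\sum_{j\in O}v_{ij}$.
\item Any rational linear function can be maximized exactly over $\cF_i$ in
time $m^k$ times a polynomial in the input length.
\end{enumerate}
\end{lemma}

Let $P_i$ be the convex hull of the incidence vectors of the sets
$S\in\cF_i$ with $\{i\}\times S\subseteq E_i$, and let
$P=P_1\times\dots\times P_n$. We write $x_i\in P_i$ for block $i$ of
$x\in P$. No constraint of $P$ links different bins.

Let $\lambda\in[0,1]^n$ be a vector of weights. The \emph{load} of $x$ on
item $j$ at level $s\ge0$ is
\[
 y_j(s)=\sum_{i:\ \lambda_iv_{ij}>s}x_{ij}.
\]
Our relaxation is the program
\begin{equation}\tag{CP[E]}
 \Phi(\lambda)=\max_{x\in P}F_\lambda(x),\qquad
 F_\lambda(x)=\sum_{j\in J}\int_0^\infty\bigl(1-e^{-y_j(s)}\bigr)\,ds .
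\end{equation}
Each integral is a finite sum, and $F_\lambda$ is smooth and concave in $x$.
A point of $P$ is rounded by Algorithm~\ref{alg:round}, whose output is
always feasible.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{A point $x\in P$ and weights $\lambda$.}
1. Independently for each bin $i$, draw a set $S_i\in\cF_i$ with
$\Pr[j\in S_i]=x_{ij}$ for all $j$.\;
2. Let bin $i$ \emph{claim} each $j\in S_i$ independently with probability
$(1-e^{-x_{ij}})/x_{ij}$.\;
3. Give each claimed item $j$ to the claimant with the largest
$\lambda_iv_{ij}$, breaking ties in favor of the smallest index.\;
\caption{Rounding, after \cite{FBmoney}.}\label{alg:round}
\end{algorithm}

\begin{lemma}\label{lem:round}
Let $u_i$ be the expected unweighted value of bin $i$ when
Algorithm~\ref{alg:round} is run on $(x,\lambda)$. For all $\mu\in[0,1]^n$,
\[
 \lambda\cdot u=F_\lambda(x),\qquad \mu\cdot u\le\Phi(\mu),\qquad
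 |\Phi(\lambda)-\Phi(\mu)|\le V\|\lambda-\mu\|_\infty .
\]
\end{lemma}

\begin{proof}
The bins claim a given item $j$ independently, bin $i$ with probability
$1-e^{-x_{ij}}$. So a set $B$ of bins contains a claimant with probability
$1-\exp(-\sum_{i\in B}x_{ij})$. Take $B=\{i:\mu_iv_{ij}>s\}$ and integrate
over $s$. This gives
\[
 F_\mu(x)=\sum_j\E\bigl[\max\{\mu_iv_{ij}: i\text{ claims }j\}\bigr],
\]
where an empty maximum is $0$. Each claimed item goes to one of its
claimants, so $\mu\cdot u\le F_\mu(x)\le\Phi(\mu)$. By Step~3 the first
inequality is an equality for $\mu=\lambda$. The formula also shows that
$F_\mu(x)$ is $V$-Lipschitz in $\mu$ for each $x\in P$, and a maximum of such
functions is again $V$-Lipschitz.
\end{proof}

\subsection{Truthful Mechanism for GAP-BS}

For now we allow exact computation with real numbers.
Subsection~\ref{sec:poly} removes this assumption. Let $x(\lambda)$ be the
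lexicographically smallest maximizer of CP[E], which is a measurable function
of $\lambda$. Let $u(\lambda)$ be the vector of expected values obtained by
rounding $(x(\lambda),\lambda)$. Using the weights $(1,\dots,1)$ is not
truthful, as Example~\ref{ex:equal} in the Appendix shows. We draw the
weights at random instead.

\begin{algorithm}[ht]
\DontPrintSemicolon
1. Draw $\lambda_1,\dots,\lambda_n$ independently and uniformly from
$[0,1]$.\;
2. Compute the maximizer $x(\lambda)$ of CP[E].\;
\Return the output of Algorithm~\ref{alg:round} on $(x(\lambda),\lambda)$.\;
\caption{GAP with Random Weights.}\label{alg:ideal}
\end{algorithm}

\begin{lemma}\label{lem:truth}
In Algorithm~\ref{alg:ideal}, the expected value of bin $i$ is
\[
 W_i(E)=\E\bigl[\Phi(1,\lambda_{-i})-\Phi(0,\lambda_{-i})\bigr].
\]
Moreover, $W_i(E)\ge W_i(E_i'\cup E_{-i})$ for all $E_i'\subseteq E_i$, so
the algorithm is truthful.
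\end{lemma}

\begin{proof}
Fix $\lambda_{-i}$ and put $\phi(t)=\Phi(t,\lambda_{-i})$. By
Lemma~\ref{lem:round},
\[
 \phi(t')-\phi(t)\ge(t'-t)\,u_i(t,\lambda_{-i})
 \qquad\text{for all }t,t'\in[0,1].
\]
Hence $\phi'(t)=u_i(t,\lambda_{-i})$ at every interior point where $\phi$ is
differentiable. Since $\phi$ is Lipschitz, it is absolutely continuous, and
$\int_0^1u_i(t,\lambda_{-i})\,dt=\phi(1)-\phi(0)$. Averaging over
$\lambda_{-i}$ gives the formula.

Hiding edges shrinks $P_i$ and leaves the other polytopes and the objective
unchanged. So it cannot increase $\Phi(1,\lambda_{-i})$. It does not affect
$\Phi(0,\lambda_{-i})$, because a bin of weight $0$ contributes to no load.
\end{proof}

\subsection{Approximation Ratio}

Define the \emph{marginal contribution} of bin $i$ by
$M_i(\lambda)=\Phi(\lambda)-\Phi(0,\lambda_{-i})$. In expectation, these
contributions are exactly the difference between the true value and the
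weighted value.

\begin{lemma}\label{lem:identity}
$\sum_iW_i(E)=\E\bigl[\Phi(\lambda)+\sum_iM_i(\lambda)\bigr]$.
\end{lemma}

\begin{proof}
With $\phi$ as above, integrate the derivative of $t(\phi(t)-\phi(0))$ over
$[0,1]$ to get
\[
 \phi(1)-\phi(0)=\int_0^1\bigl(t\,u_i(t,\lambda_{-i})
 +M_i(t,\lambda_{-i})\bigr)\,dt .
\]
Thus $W_i(E)=\E[\lambda_iu_i(\lambda)+M_i(\lambda)]$. Sum over $i$ and use
$\lambda\cdot u(\lambda)=\Phi(\lambda)$.
\end{proof}

Next we bound the marginal contributions for a fixed $\lambda$. Let $y$ be
the load of $x(\lambda)$ under $\lambda$. Let $y^i$ be the load of
$x(0,\lambda_{-i})$ under $(0,\lambda_{-i})$. Put
\[
 q_j(s)=e^{-y_j(s)},\qquad q^i_j(s)=e^{-y^i_j(s)} .
\]
So $q_j(s)$ is the probability that item $j$ has no claim above level $s$.
Note that \emph{$q^i$ does not depend on $\lambda_i$}. We write
$\tot{f}=\sum_j\int_0^\infty f_j(s)\,ds$, so that $\Phi(\lambda)=\tot{1-q}$.
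All integrands below are bounded and vanish for $s\ge V$. For $a,z>0$, let
\[
 D(a,z)=a\ln(a/z)-a+z
\]
be the generalized relative entropy. It is nonnegative and jointly convex.

\begin{lemma}\label{lem:marginal}
Fix $\lambda$. Let $x^*\in P$, and let $y^*$ be its load under $\lambda$.
Then
\[
 \tot{qy}\ge\tot{qy^*}\qquad\text{and}\qquad
 \sum_iM_i(\lambda)\ge\tot{qy}+\sum_i\tot{D(q,q^i)} .
\]
\end{lemma}

\begin{proof}
Put $x=x(\lambda)$ and $G=\nabla F_\lambda(x)$. We have
$G_{ij}=\int_0^{\lambda_iv_{ij}}q_j(s)\,ds$. Therefore every vector $x'$ with
load $y'$ under $\lambda$ satisfies
\begin{equation}\label{eq:grad}
 G\cdot x'=\tot{qy'} .
\end{equation}
Because $P$ is a product, the first-order optimality condition holds for each
block separately:
\begin{equation}\label{eq:block}
 G_\ell\cdot x_\ell\ge G_\ell\cdot x'_\ell
 \qquad\text{for all }\ell\in I\text{ and }x'_\ell\in P_\ell .
\end{equation}
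Summing \eqref{eq:block} with $x'=x^*$ proves the first claim.

For the second claim, fix $i$, and let $x'$ be $x(0,\lambda_{-i})$ with block
$i$ set to zero. Its load under $\lambda$ is $y^i$. Since
$\ln(q/q^i)=y^i-y$, we have $q^i-q=q(y-y^i)+D(q,q^i)$ pointwise. Hence
\[
 M_i(\lambda)=\tot{q^i-q}=G\cdot(x-x')+\tot{D(q,q^i)}
 \ge G_i\cdot x_i+\tot{D(q,q^i)} ,
\]
by \eqref{eq:grad} and by \eqref{eq:block} for the bins $\ell\ne i$. Now sum
over $i$ and use $G\cdot x=\tot{qy}$.
\end{proof}

The remaining analysis treats one item and one level at a time. For
$\beta\in\{0,1\}$ and $a,z\in(0,1]$, define
\[
 \psi_\beta(a,z)=1-a+\tfrac13\,a\ln a+\tfrac43\,\beta a+D(a,z).
\]
These functions are nonnegative, because
\begin{equation}\label{eq:nonneg}
 1-a+\tfrac13\,a\ln a\ \ge\ 1-a+a\ln a=D(a,1)\ \ge\ 0 .
\end{equation}
For $t\in[0,1]$, let
\[
 g(t)=\inf_{a,b,z\in(0,1]}
 \bigl\{t\,\psi_0(a,z)+(1-t)\,\psi_1(b,z)\bigr\}.
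\]
This convex problem is solved explicitly in the Appendix, with the following
result.

\begin{lemma}\label{lem:constant}
$\int_0^1g(t)\,dt>0.541$.
\end{lemma}

\begin{lemma}\label{lem:value}
The expected total value of Algorithm~\ref{alg:ideal} is at least
$0.541\cdot\frac{k}{k+1}\cdot\OPT$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:family}(b) to an optimal assignment that uses only edges
of $E$. We obtain disjoint sets $O_i\in\cF_i$ of compatible items, with total
value at least $\frac{k}{k+1}\OPT$. Let $x^*\in P$ be their incidence vector.
It does not depend on $\lambda$.

Fix $\lambda$. Apply the second inequality of Lemma~\ref{lem:marginal}, and
then subtract $\frac43\tot{qy-qy^*}$, which is nonnegative by the first. As
$qy=-q\ln q$, we get
\begin{equation}\label{eq:master}
 \Phi(\lambda)+\sum_iM_i(\lambda)\ \ge\
 \Bigl\langle 1-q+\tfrac13\,q\ln q+\tfrac43\,qy^*
 +\sum_iD(q,q^i)\Bigr\rangle .
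\end{equation}
By \eqref{eq:nonneg}, the integrand is nonnegative for every item and level.
We may thus discard the items outside $\bigcup_iO_i$. For an item $j\in O_i$
we keep only the levels $s=tv_{ij}$ with $t\in[0,1]$, and only the entropy
term of bin $i$. Since the sets $O_i$ are disjoint, $y^*_j(tv_{ij})$ equals
$1$ if $\lambda_i>t$ and $0$ otherwise. So the right side of
\eqref{eq:master} is at least
\begin{equation}\label{eq:items}
 \sum_i\sum_{j\in O_i}v_{ij}\int_0^1
 \psi_{\mathbf 1[\lambda_i>t]}\bigl(q_j(tv_{ij}),\,q^i_j(tv_{ij})\bigr)\,dt .
\end{equation}

Now let $\lambda$ be random. Fix $i$, $j\in O_i$ and $t$, and condition on
$\lambda_{-i}$. Then $z=q^i_j(tv_{ij})$ is a constant, and $\lambda_i\le t$
has probability $t$. However $q_j(tv_{ij})$ may vary with $\lambda_i$, the
conditional expectation of the integrand in \eqref{eq:items} is at least
\[
 t\inf_{a\in(0,1]}\psi_0(a,z)+(1-t)\inf_{b\in(0,1]}\psi_1(b,z)\ \ge\ g(t).
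\]
By Lemma~\ref{lem:identity} and Tonelli's theorem,
\[
 \sum_iW_i(E)\ \ge\ \sum_i\sum_{j\in O_i}v_{ij}\int_0^1g(t)\,dt .
\]
Lemma~\ref{lem:constant} finishes the proof.
\end{proof}

\subsection{Polynomial Running Time}\label{sec:poly}

The maximizer of CP[E] may be irrational. However, Algorithm~\ref{alg:ideal}
can be simulated with exponentially small error, as we prove in the Appendix.

\begin{lemma}\label{lem:finite}
For every rational $\eta\in(0,V]$ there is an algorithm that uses fair coins,
always returns a feasible assignment along $E$, and gives each bin $i$ an
expected value within $\eta$ of $W_i(E)$. Its worst-case running time is
polynomial in $m^k$ and in the encoding lengths of $T$ and $\eta$.
\end{lemma}

A bin might still gain up to $2\eta$ by hiding edges. To prevent this, we
attach a small reward to every reported edge. Let $\varepsilon\le1/2$ be a
power of $1/2$, and let $N$ be the least power of two with $N\ge nm$. Number
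the pairs in $I\times J$ from $1$ to $nm$.

\begin{algorithm}[ht]
\DontPrintSemicolon
1. With probability $\varepsilon/2$, draw a uniform number from
$\{1,\dots,N\}$. If it is the number of a reported usable edge $(i,j)$, give
item $j$ to bin $i$. Assign nothing else.\;
2. With the remaining probability, run the algorithm of
Lemma~\ref{lem:finite} with $k=2/\varepsilon$ and
$\eta=\varepsilon v_{\min}/(4N)$.\;
\caption{Polynomial-Time Mechanism.}\label{alg:final}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon>0$ there is a randomized mechanism for \gap\
that is feasible and truthful in the sense of \textit{i} and \textit{ii}, and
whose expected total value is at least $(0.541-\varepsilon)\OPT$. Its
worst-case running time is $m^{O(1/\varepsilon)}$ times a polynomial in the
input length. In particular, \gap\ has a truthful polynomial-time
$1.85$-approximation mechanism.
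\end{theorem}

\begin{proof}
Round $\varepsilon$ down to a power of $1/2$ that is at most $1/2$, and use
Algorithm~\ref{alg:final}. Its parameters do not depend on the reports.
Feasibility and the running time follow from Lemma~\ref{lem:finite}.

Suppose that a bin hides at least one usable edge. The contribution of Step~1
to its expected value falls by at least $(\varepsilon/2)v_{\min}/N=2\eta$. By
Lemmas~\ref{lem:truth} and~\ref{lem:finite}, the contribution of Step~2 rises
by at most $(1-\varepsilon/2)\,2\eta$. So the bin is strictly worse off.

For the value we may assume $E\ne\emptyset$. Then $\OPT\ge v_{\min}$, and
hence $n\eta\le\varepsilon\,\OPT/4$. Also $k/(k+1)\ge1-\varepsilon/2$. By
Lemma~\ref{lem:value}, the expected total value is at least
\[
 \Bigl(0.541\,(1-\varepsilon/2)^2-\varepsilon/4\Bigr)\OPT
 \ \ge\ (0.541-\varepsilon)\OPT .
\]
Finally, $\varepsilon=2^{-12}$ gives $0.541-\varepsilon>0.5407>1/1.85$.
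\end{proof}

The ratio is below $2$ already for $\varepsilon=1/32$. Example~\ref{ex:limit}
shows that no analysis of Algorithm~\ref{alg:ideal} can give a ratio below
$1.65$. We do not know whether a truthful polynomial-time mechanism can reach
$e/(e-1)$.

\begin{thebibliography}{99}

\bibitem{Gibbard} A. Gibbard, Manipulation of voting schemes: a general
result, Econometrica 41 (1973) 587--601.

\bibitem{Satterthwaite} M. Satterthwaite, Strategy-proofness and Arrow's
conditions, Journal of Economic Theory 10 (1975) 187--217.

\bibitem{PT} A. Procaccia, M. Tennenholtz, Approximate mechanism design
without money, ACM Transactions on Economics and Computation 1 (4) (2013).

\bibitem{DG} S. Dughmi, A. Ghosh, Truthful assignment without money, in:
Proc. EC, 2010. arXiv:1001.0436.

\bibitem{FB} S. Fadaei, M. Bichler, Generalized assignment problem: truthful
mechanism design without money, Operations Research Letters 45 (2017) 72--76.
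arXiv:1608.04273.

\bibitem{FGMS} L. Fleischer, M. Goemans, V. Mirrokni, M. Sviridenko, Tight
approximation algorithms for maximum general assignment problems, in: Proc.
SODA, 2006.

\bibitem{FV} U. Feige, J. Vondr\'ak, Approximation algorithms for allocation
problems: improving the factor of $1-1/e$, in: Proc. FOCS, 2006.

\bibitem{CGL} N. Chen, N. Gravin, P. Lu, Truthful generalized assignments via
stable matching, Mathematics of Operations Research 39 (2014) 722--736.

\bibitem{CKKM} J. Cembrano, M. Klimm, M. Knaack, A. Merino, Strategyproof
mechanisms without money for 2-exchange systems, arXiv:2612.01278 (2026).

\bibitem{FBmoney} S. Fadaei, M. Bichler, A truthful mechanism for the
generalized assignment problem, ACM Transactions on Economics and Computation
5 (3) (2017), Article 14. arXiv:1410.1703.

\bibitem{DRY} S. Dughmi, T. Roughgarden, Q. Yan, From convex optimization to
randomized mechanisms: toward optimal combinatorial auctions, in: Proc. STOC,
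2011.

\bibitem{MS} P. Milgrom, I. Segal, Envelope theorems for arbitrary choice
sets, Econometrica 70 (2002) 583--601.

\bibitem{BKS} M. Babaioff, R. Kleinberg, A. Slivkins, Truthful mechanisms
with implicit payment computation, Journal of the ACM 62 (2) (2015).
arXiv:1004.3630.

\bibitem{Vetta} A. Vetta, Nash equilibria in competitive societies, with
applications to facility location, traffic routing and auctions, in: Proc.
FOCS, 2002.

\bibitem{DN} S. Dobzinski, N. Nisan, Mechanisms for multi-unit auctions,
Journal of Artificial Intelligence Research 37 (2010) 85--98.

\bibitem{NST} K. Nissim, R. Smorodinsky, M. Tennenholtz, Approximately
optimal mechanism design via differential privacy, in: Proc. ITCS, 2012.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, Geometric Algorithms
and Combinatorial Optimization, Springer, 1988.

\end{thebibliography}

\appendix

\section{}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
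For $r\ge0$, let $n_j(r)$ be the least integer $p\ge0$ with
$pr\ge m^2w_{ij}$, or $\infty$ if there is none. Put $S$ into $\cF_i$ if it
has a subset $H$ with $|H|\le k$ such that
\[
 r:=C_i-\sum_{j\in H}w_{ij}\ge0\qquad\text{and}\qquad
 \sum_{j\in S\setminus H}n_j(r)\le m^2 .
\]

(a) The items of $S\setminus H$ have total size at most $r$, so $S$ fits. For
$S'\subseteq S$ use $H\cap S'$. This does not decrease $r$, and $n_j$ is
nonincreasing in $r$. For a set of at most $k$ items that fits, use $H=S$.

(b) We may assume $|O|>k$. Let $H$ consist of $k$ most valuable items of $O$.
If $r=0$, the other items of $O$ have size $0$, and $O\in\cF_i$. If $r>0$,
then $\sum_{j\in O\setminus H}n_j(r)\le m^2+m$, because $O$ fits. If this sum
is at most $m^2$, then $O\in\cF_i$. Otherwise one of its terms exceeds $m$,
and deleting that item gives a member of $\cF_i$. The deleted item is worth
no more than any item of $H$, so it carries at most a $1/(k+1)$ fraction of
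the value of $O$.

(c) Enumerate $H$. What remains is a knapsack problem with integer sizes and
capacity $m^2$, which dynamic programming solves exactly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constant}]
The function $t\psi_0(a,z)+(1-t)\psi_1(b,z)$ is jointly convex in $(a,b,z)$,
and
\[
 \frac{\partial\psi_\beta(a,z)}{\partial a}
 =\tfrac43(\ln a+\beta)-\ln z-\tfrac23,\qquad
 \frac{\partial\psi_\beta(a,z)}{\partial z}=1-\frac az .
\]
Where the first of these derivatives vanishes, $\psi_\beta(a,z)=1+z-\frac43a$.
For $z\in[e^{-2},1]$, put
\[
 a=\min\{1,e^{1/2}z^{3/4}\},\qquad b=e^{-1/2}z^{3/4},\qquad
 t=\frac{z-b}{a-b}.
\]
Then $b\le z\le a$ and $b<a$, so $t\in[0,1]$ and $z=ta+(1-t)b$. At this point
the partial derivatives with respect to $b$ and $z$ vanish. The one with
respect to $a$ vanishes if $a<1$ and is nonpositive if $a=1$. By convexity,
the point attains the infimum $g(t)$.

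Suppose first that $z\le e^{-2/3}$. Then $g(t)=1+z-\frac43z=1-z/3$. Moreover
$b=a/e$, which gives $z=e^2\bigl(t+(1-t)/e\bigr)^4$. This case covers
$0\le t\le t_1$, where $t_1=(e^{-2/3}-e^{-1})/(1-e^{-1})=0.230237\ldots$\,.
Therefore
\[
 \int_0^{t_1}g(t)\,dt=t_1-\frac{e^{-4/3}-e^{-3}}{15\,(1-e^{-1})}>0.2076 .
\]

For $z\ge e^{-2/3}$ we have $a=1$ and
\[
 g(t)=t\,(z-1-\ln z)+(1-t)\bigl(1+z-\tfrac43b\bigr).
\]
These formulas give the following values, each correct to within $10^{-5}$.
\[
\begin{array}{c|cccccc}
 z    & e^{-2/3} & 0.6     & 0.7     & 0.8     & 0.9     & 1\\ \hline
 b    & 0.36788  & 0.41349 & 0.46417 & 0.51306 & 0.56045 & 0.60653\\
 t    & 0.23024  & 0.31800 & 0.44012 & 0.58927 & 0.77250 & 1\\
 g(t) & 0.82886  & 0.75044 & 0.63023 & 0.47198 & 0.26639 & 0
\end{array}
\]
As an infimum of affine functions, $g$ is concave. So the trapezoid sum on
these six points is a lower bound for $\int_{t_1}^1g$. With the tabulated
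numbers the sum exceeds $0.3337$, and their rounding changes it by less than
$10^{-4}$. Thus $\int_0^1g>0.2076+0.3336>0.541$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
We use three results on the ellipsoid method
\cite[Theorems 6.4.9, 6.5.11 and 4.3.13]{GLS}. Given an exact linear
optimization oracle for a $0/1$ polytope, one can in oracle-polynomial time
\begin{enumerate}[label=(E\arabic*)]
\item decide whether a rational point lies in the polytope, and
\item write a rational point of the polytope as a convex combination of
vertices.
\end{enumerate}
Further, let $K$ be a convex body given by a membership oracle together with
an inscribed and a circumscribed ball. Let $f$ be a concave function on the
whole space, given by an oracle that evaluates it to any requested precision.
For rational $\xi>0$ one can in oracle-polynomial time
\begin{enumerate}[label=(E\arabic*),start=3]
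\item find a rational point $p$ within distance $\xi$ of $K$ such that
$f(p)\ge f(p')-\xi$ for every $p'$ whose $\xi$-ball lies in $K$.
\end{enumerate}
The running time in (E3) is polynomial in the encoding length of $\xi$.

Assume $d=|E|\ge1$, since otherwise there is nothing to assign. Put
$h=\eta/(8V)$ and $\delta=h\eta/4$. Think of $\lambda$ as uniform in
$[0,1]^n$. The algorithm draws only the leading binary digits of each
coordinate, and obtains $\tilde\lambda\le\lambda$ with
$V\|\lambda-\tilde\lambda\|_\infty\le\delta/2$.

\emph{Solving the program.} View $P$ as a subset of $\mathbb R^E$. By
Lemma~\ref{lem:family}(a), it is closed downwards in the nonnegative orthant
and contains the unit vectors. Hence it contains the ball of radius $1/(2d)$
around the point $c$ with all coordinates equal to $1/(2d)$. It also lies in
the unit cube. Parts (a) and (c) of that lemma give a linear optimization
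oracle for $P$, and (E1) gives a membership oracle.

For $y<0$, replace $1-e^{-y}$ by $y$ in the definition of
$F_{\tilde\lambda}$. This changes nothing on $P$. The resulting function is
concave and $V$-Lipschitz in the maximum norm on all of $\mathbb R^E$, and it
can be evaluated to any precision in polynomial time. Apply (E3) with
$\xi\le1/(2d)$, and put $\tilde x_{ij}=\max\{p_{ij}-\xi,0\}$. Then $\tilde x$
is dominated by a point of $P$, so $\tilde x\in P$. Also
$\|\tilde x-p\|_\infty\le\xi$. The point
$(1-2d\xi)\,x(\tilde\lambda)+2d\xi\,c$ has its $\xi$-ball in $P$. Comparing
with it gives
\[
 F_{\tilde\lambda}(\tilde x)\ge\Phi(\tilde\lambda)-\xi-(2d+1)V\xi .
\]
We choose $\xi$ so that the loss on the right is at most $\delta/2$.

\emph{The value of a single bin.} Let $\tilde u=\tilde u(\lambda)$ be the
vector of expected values when Algorithm~\ref{alg:round} is run exactly on
$(\tilde x,\tilde\lambda)$. By Lemma~\ref{lem:round},
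$\lambda\cdot\tilde u\ge\tilde\lambda\cdot\tilde u\ge\Phi(\lambda)-\delta$,
and $\mu\cdot\tilde u\le\Phi(\mu)$ for all $\mu\in[0,1]^n$. Hence
\[
 \Phi(\mu)-\Phi(\lambda)\ge(\mu-\lambda)\cdot\tilde u-\delta .
\]
Fix $\lambda_{-i}$ and let $\phi(t)=\Phi(t,\lambda_{-i})$. Moving coordinate
$i$ by $\pm h$ yields
\begin{align*}
 h\,\tilde u_i(t,\lambda_{-i})&\le\phi(t+h)-\phi(t)+\delta
   &&\text{for }0\le t\le1-h,\\
 h\,\tilde u_i(t,\lambda_{-i})&\ge\phi(t)-\phi(t-h)-\delta
   &&\text{for }h\le t\le1 .
\end{align*}
Over their respective ranges, both difference quotients of $\phi$ integrate
to $\frac1h\int_{1-h}^1\phi-\frac1h\int_0^h\phi$. This number is within $hV$
of $\phi(1)-\phi(0)$, because $\phi$ is $V$-Lipschitz. On the omitted
interval of length $h$ we use $0\le\tilde u_i\le V$. It follows that
\[
 \Bigl|\int_0^1\tilde u_i(t,\lambda_{-i})\,dt
 -\bigl(\phi(1)-\phi(0)\bigr)\Bigr|\le2hV+\frac{\delta}{h}=\frac\eta2 .
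\]
Averaging over $\lambda_{-i}$ gives $|\E[\tilde u_i]-W_i(E)|\le\eta/2$.

\emph{Sampling.} Use (E2) to obtain the distributions in Step~1 of
Algorithm~\ref{alg:round}. Replace the probabilities in Steps~1 and~2 by
dyadic ones, without adding sets to the supports. Polynomially many digits
suffice to change the output distribution by at most $\eta/(2V)$ in total
variation. Every output remains feasible, and the expected value of each bin
changes by at most $\eta/2$.
\end{proof}

\begin{example}[Equal Weights]\label{ex:equal}
Take four bins and two items, with all sizes and capacities equal to $1$.
Item $A$ has value $1$ and is compatible only with bin $1$. Item $B$ has
value $3$ and is compatible with all bins. With weights $(1,1,1,1)$, the
optimum of CP[E] has $x_{iB}=1$ for $i=2,3,4$. It then maximizes
$1-e^{-x_{1A}}+3(1-e^{-3-x_{1B}})$ subject to $x_{1A}+x_{1B}\le1$. Since
$e^{-1}>3e^{-3}$, we get $x_{1A}=1$, and bin $1$ has expected value $1-1/e$.
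If bin $1$ hides $A$, then $x_{1B}=1$. The bin wins all ties, and its
expected value becomes $3(1-1/e)$.
\end{example}

\begin{example}[A Limit of the Mechanism]\label{ex:limit}
Take one item that fits into, and is compatible with, all $n$ bins. Its value
is $1$ for bin $1$ and $1/5$ for the others. Almost surely, all coordinates
of $x(\lambda)$ equal $1$. As $n\to\infty$, the largest weighted value among
the claimants other than bin $1$ tends to $1/5$ in probability. So the
probability that bin $1$ wins tends to $\frac45(1-1/e)$. The expected total
value of Algorithm~\ref{alg:ideal} tends to
$\frac15+\frac{16}{25}(1-1/e)<0.605<1/1.65$, while $\OPT=1$.
\end{example}

\end{document}
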